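# Exact False Positive Rates for Scans of Overdispersed Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Significance thresholds for scans of marked or overdispersed Poisson processes are usually set by large deviation approximations. We solve the problem exactly for a window of fixed length and a homogeneous Poisson process with geometric marks, a model that allows any ratio of variance to mean above one. For every threshold and every length of the scanned region, the null distribution is given by coefficients of explicit determinants and can be computed in polynomially many operations. This yields an exact conditional test when both the rate and the dispersion are unknown. We also find the decay rate and the leading constant for long regions. The method gives the exact distribution for two-state Markov trials. For exponential marks it gives the decay rate, provided that the threshold is moderately above the mean.

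## 1. Introduction

Local signals in sequencing data are commonly found by moving a window along the genome and reporting the places where a count, or a sum of scores, is large. Zhang, Yakir, Xia and Siegmund (2014) formulate several such problems as scans of a Poisson random field. They point out that Gaussian thresholds are unreliable at low rates, and that real counts are often overdispersed. Their statistics are therefore moving sums of *marked* Poisson processes, and their p-values come from a change of measure.

The rigorous theory for such sums is mainly asymptotic. See Chan and Zhang (2007) and Chan (2009), and Fang and Siegmund (2016) for rates of convergence in discrete time. The classical exact formulas of Naus (1974) and Huntington and Naus (1975) concern independent trials and unmarked points. They are surveyed by Glaz, Naus and Wallenstein (2001), and Yuan (2026) gives closed forms at special thresholds. The classical formulas rest on the theorem of Karlin and McGregor (1959), which requires that two Markov paths cannot cross without meeting in the same state. Marks destroy this property, and so does dependence between trials. For Markov trials, studied by Glaz (1983), the exact methods of Fu (2001) and Ebneshahrashoob, Gao and Wu (2005) use a state space that can grow exponentially with the window.

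We show that three models outside the reach of the Karlin–McGregor argument can nevertheless be solved. For geometric marks we obtain the whole null distribution (Theorem 1) and its exact form for long regions (Theorems 2 and 3). For exponential marks we obtain the decay rate at thresholds moderately above the mean (Corollary 2). For two-state Markov trials we obtain the whole distribution and, under a mild condition, the decay rate (Theorem 4). We know of no earlier closed formulas of this kind for these models.

The method is a Bethe ansatz for the ages of the observations in the window. Several of its ingredients come from other subjects.

- Determinants whose rows carry successive powers of one function were used for the exclusion process by Schütz (1997).
- Sums over winding numbers appear in Gessel and Krattenthaler (1997), Priezzhev (2003) and Baik and Liu (2018).
- Our weights count the turns of a lattice path, as in Krattenthaler (1997) and in the five-vertex model (de Gier, Kenyon and Watson, 2021).
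- The parametric form of the decay rate resembles that of Derrida and Lebowitz (1998). Roots of a similar equation occur in the queueing formulas of Crommelin (1932).

Section 2 describes the models and Section 3 states the results for marked processes. Section 4 solves a lattice model, and Section 5 analyzes the solution for long regions. Section 6 returns to the examples, and Section 7 contains a discussion.

## 2. Models and Scan Statistics

### 2.1. Overdispersed coverage

Take the window as the unit of length. Clusters of reads occur according to a Poisson process of rate $\rho>0$. Independently, each cluster contains $j\ge1$ reads with probability $(1-\theta)\theta^{j-1}$, where $0<\theta<1$. Let $N(t)$ be the number of reads in $(0,t]$. Its variance is $(1+\theta)/(1-\theta)$ times its mean.

This is the Pólya–Aeppli process. Like the negative binomial process of Zhang et al. (2014), it is a mixture of Poisson processes with independent increments. Its mixing measure has exponential atoms at Poisson locations, in place of a gamma process.

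For real $T\ge1$ and an integer $k\ge1$, put
$$
M_T=\max_{0\le t\le T-1}\{N(t+1)-N(t)\},\qquad Q(T)=\mathbb P(M_T\le k).
$$
The false positive rate is $1-Q(T)$. It is convenient to use the parameters
$$
a=\rho(1-\theta),\qquad \eta=\theta/a .
$$
A known nonconstant rate reduces to this case by a change of time, if the windows are chosen to have equal expected counts.

### 2.2. Weighted observations and dependent trials

If the cluster sizes are replaced by exponential scores of mean one, $M_T$ is a weighted scan statistic of the type studied by Chan and Zhang (2007). We then write $h$ for the threshold.

In the third model $X_1,\dots,X_\nu$ is a Markov chain on $\{0,1\}$, representing for example the purines in a DNA sequence. The statistic is the largest number of ones among $w$ consecutive trials.

### 2.3. General framework and notation

All three models derive from one lattice model. Fix integers $k,L\ge1$ and numbers $a,\eta>0$. A site containing $j$ reads has weight
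$$
v_0=1,\qquad v_j=a^j\eta^{j-1}\quad(j\ge1).
$$
Call $(j_1,\dots,j_T)$ *admissible* if every sum of at most $L$ consecutive terms is at most $k$. Let $Z_n(T)$ be the sum of $v_{j_1}\cdots v_{j_T}$ over admissible sequences with total $n$.

We write $[z^p]$ for the coefficient of $z^p$. Determinants are $k\times k$, with row index $i$ and column index $l$.

## 3. The Probability of Crossing a Threshold

### 3.1. Regions of any length

For integers $p,m$ let
$$
g_T(p,m)=[z^{p+m}]\,(1-\eta z)^p e^{(T+1-m)z},
$$
which is zero if $p+m<0$. Define
$$
W_n(T)=(-1)^{(k-1)n}\,[c^n]\det\Big[\sum_{0\le m<T+1}c^m\,g_T(km-n+i-l,\;m)\Big]. \tag{3.1}
$$

**Theorem 1.** *In the model of Section 2.1, for all $k\ge1$, $T\ge1$ and $n\ge0$,*
$$
\mathbb P\{M_T\le k,\ N(T)=n\}=e^{-\rho T}a^nW_n(T).
$$

Only $n\le k\lceil T\rceil$ contribute to $Q(T)$. The entries in (3.1) are polynomials in $c$ of degree at most $\lceil T\rceil$. Hence, by interpolation in $c$, the value $e^{\rho T}Q(T)$ can be computed with a number of arithmetic operations polynomial in $k$ and $T$.

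Each $W_n(T)$ is also a polynomial in $\eta$. Its coefficients give a test that requires neither $\rho$ nor $\theta$.

**Corollary 1.** *Given that $(0,T]$ contains $n$ reads in $\ell\ge1$ clusters, the probability that $M_T\le k$ is*
$$
\frac{\ell!\;[\eta^{\,n-\ell}]\,W_n(T)}{\binom{n-1}{\ell-1}\,T^{\ell}}.
$$

For an example, take $k=2$ and $s=T-1$. Formula (3.1) gives $W_2=T^2/2+\eta T$ and $W_3=s^3/6+s^2/2+\eta s^2$. For $s\le1$ it gives $W_4=s^4/12+\eta s^3/3+\eta^2s^2/2$. These values are easily confirmed by direct integration.

### 3.2. Long regions

For $c>0$ let $x_1,\dots,x_k$ be the $k$ roots of smallest modulus of
$$
x^{k+1}=c\,(1+\eta x)^k e^x. \tag{3.2}
$$
Lemma 2 below shows that they are well defined. Put
$$
\beta_j=\eta+\frac1{x_j},\qquad d_j=1-x_j+\frac{k}{1+\eta x_j}.
$$

**Theorem 2.** *In the model of Section 2.1, for every $k\ge1$ there is a unique $c>0$ such that $c\prod_{j}(-\beta_j)=a$. For this $c$ let*
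$$
\sigma=-\sum_{j=1}^k x_j,\qquad \Lambda=\rho-\sigma,\qquad
\kappa=\frac{\prod_{i\ne j}(1-\beta_i/\beta_j)}{\big(\prod_j d_j\big)\big(1-\sum_j[(1+\eta x_j)d_j]^{-1}\big)},
$$
*where $\kappa$ is defined by continuity should two roots coincide. Then $\sigma>0$, $\kappa>0$, and for all $T\ge1$,*
$$
e^{-\Lambda T}\le Q(T)\le e^{-\Lambda(T-1)}, \tag{3.3}
$$
$$
\big|e^{\Lambda T-\sigma}Q(T)-\kappa\big|\le(1-e^{-\sigma})^{\lfloor T\rfloor}. \tag{3.4}
$$

Thus $1-e^{-\Lambda T}$ is a conservative p-value. By (3.3) and concavity, the true value is at least $1-1/T$ times as large, whatever the rate, dispersion and threshold.

At high thresholds the roots can be eliminated. Let $\xi>0$ and $0<q<1$. Let $U_n$ be Poisson with mean $n\xi$, and let $Y_m$ be an independent binomial $(m,q)$ variable. Put
$$
A_+=\sum_{n\ge1}\frac{\mathbb P(U_n-Y_{nk-1}=n+1)}n,\qquad
A_-=\sum_{n\ge1}\frac{\mathbb P(U_n-Y_{nk}=n-1)}n .
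$$

**Theorem 3.** *If $\xi<1+kq$, then the model with*
$$
\theta=(1-q)e^{-qA_+},\qquad \rho=\frac{\xi q\,e^{-qA_+}}{1-\theta}
$$
*has $\Lambda=\rho-\xi+\xi A_-$.*

For exponential marks, let $D_n$ be the difference of independent Poisson variables with means $n\xi$ and $ny$. Put $\bar A_\pm=\sum_{n\ge1}n^{-1}\mathbb P(D_n=n\pm1)$.

**Corollary 2.** *Consider exponential marks of mean one, at rate $\rho$ and threshold $h$. Suppose that $\xi,y>0$ satisfy*
$$
\xi<1+y,\qquad \xi y=\rho h,\qquad h=y(1+\bar A_+). \tag{3.5}
$$
*Then $\mathbb P(M_T\le h)$ satisfies (3.3) with*
$$
\Lambda=\xi\bar A_- -\rho\bar A_+ .
$$
*A solution of (3.5) exists whenever $\sqrt h\ge\sqrt\rho+1.2$.*

*Remark 1.* The series converge geometrically. Keeping only their first terms and setting $(\xi,y)=(\rho,h)$ gives the approximation
$$
\Lambda\approx\rho e^{-\rho-h}\{I_0(2\sqrt{\rho h})-(\rho/h)I_2(2\sqrt{\rho h})\},
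$$
where $I_0,I_2$ are modified Bessel functions. As $\rho\to\infty$ with $h/\rho>1$ fixed, this is equivalent to the usual large deviation approximation, including its overshoot correction.

## 4. Solution of the Lattice Model

Write
$$
\beta(x)=\eta+1/x,\qquad \Phi(x)=(1+\eta x)^k(1+x)^L,\qquad H(x)=\frac{\Phi(x)}{x^{k+1}}=\frac{\beta^k(1+x)^L}{x}.
$$

**Proposition 1.** *For integers $n,T\ge0$,*
$$
Z_n(T)=a^n(-1)^{kn}[c^n]\det\Big[\sum_{0\le m<1+T/L}c^m\,\operatorname{Res}_0\frac{H^m\beta^{\,i-l-n}}{x(1+x)^{T+L}}\Big]. \tag{4.1}
$$

The proof occupies this section.

### 4.1. The state of the window

Just before site $t$ is examined, a read at site $s<t$ has residual life $(s+L-t)_+$. The state $r=(r_1\le\dots\le r_k)$ lists the residual lives of the last $k$ reads, padded with zeros. Its entries lie in $\{0,\dots,L-1\}$.

If $r$ has $b$ zeros, site $t$ may receive $j\le b$ reads. The next state is then
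$$
r^{(j)}=\big((r_{j+1}-1)_+,\dots,(r_k-1)_+,L-1,\dots,L-1\big).
$$
Let $K$ be the matrix that gives this transition weight $v_j$. The state is $0$ after $T+L-1$ steps exactly when no read follows site $T$. Hence
$$
\sum_nZ_n(T)=K^{T+L-1}(0,0). \tag{4.2}
$$

Let $G_n(S,r)=[a^n]K^S(r,0)$, with $\eta$ held fixed. For all $n\in\mathbb Z$ these numbers are determined by
$$
G_n(S,r)=G_n(S-1,r^{(0)})+\sum_{j=1}^b\eta^{j-1}G_{n-j}(S-1,r^{(j)}), \tag{4.3}
$$
together with $G_n(0,r)=1\{n=0,\ r=0\}$.

### 4.2. Two identities

For a rational function $f$ put $\langle f\rangle=\operatorname{Res}_0f+\operatorname{Res}_\infty f$. By the residue theorem, $\langle f\rangle=0$ if $f$ has no finite pole other than $0$. For $n\in\mathbb Z$ and $y\in\mathbb Z^k$ define
$$
V_n(y)=(-1)^{kn}[c^n]\det\Big[\sum_{m\in\mathbb Z}c^m\Big\langle\frac{H^m\beta^{\,i-l-n}}{x(1+x)^{y_i+1}}\Big\rangle\Big].
$$
Each entry contains only finitely many positive powers of $c$, so the coefficient is a finite sum.

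Let $e_i$ be the $i$th unit vector, and put $\nabla_iV(y)=V(y)-V(y-e_i)$. This operation multiplies the functions in row $i$ by $-x$.

**Lemma 1.** *For every $y$,*
$$
\nabla_1V_n(y)=V_{n-1}(y_2,\dots,y_k,y_1-L). \tag{4.4}
$$
*If $y_1=\dots=y_j$, then*
$$
\nabla_jV_n(y)=\eta^{j-1}V_{n-j}(y_{j+1},\dots,y_k,y_1-L,\dots,y_j-L). \tag{4.5}
$$

*Proof.* Compare the matrices on the two sides of (4.4). Rows $2,\dots,k$ on the left equal rows $1,\dots,k-1$ on the right. Since $xH=\beta^k(1+x)^L$, the first row on the left is $-c$ times the last row on the right. The determinants therefore differ by the factor $(-1)^kc$, which proves (4.4).

For (4.5), let $R_i$ be row $i$, and let $R_i'$ be that row after its functions are multiplied by $-x$. Since $x(\beta-\eta)=1$ and $y_1=\dots=y_j$,
$$
R_i=\eta R_i'-R_{i+1}'\qquad(i<j).
$$
Thus $(R_1,\dots,R_{j-1},R_j')$ is obtained from $(R_1',\dots,R_j')$ by a triangular transformation with determinant $\eta^{j-1}$. It follows that $\nabla_jV_n(y)=\eta^{j-1}\nabla_1\cdots\nabla_jV_n(y)$. Now apply (4.4) $j$ times. ∎

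Take $y_i=S-r_i$, so that $y_1=\dots=y_b=S$. By telescoping,
$$
V_n(y)=V_n(y-e_1-\dots-e_b)+\sum_{j=1}^b\nabla_jV_n(y-e_{j+1}-\dots-e_b).
$$
The first term is $V_n(S-1-r^{(0)})$. By (4.5) the $j$th summand is $\eta^{j-1}V_{n-j}(S-1-r^{(j)})$. So $V_n(S-r)$ satisfies the recursion (4.3).

### 4.3. The initial condition

Expand $V_n$ as a sum over $(m_1,\dots,m_k)$ with total $n$, where column $l$ uses $m=m_l$. Put $J_l=km_l-l+1$. The $(i,l)$ entry is
$$
\big\langle\beta^{p}\,x^{-m_l-1}(1+x)^{Lm_l-y_i-1}\big\rangle,\qquad p=J_l-n+i-1. \tag{4.6}
$$
The $J_l$ are distinct, because they are distinct modulo $k$. They have the same sum as $n,n-1,\dots,n-k+1$. Hence
$$
\max_lJ_l\ge n,\qquad \min_lJ_l\le n-k+1 .
$$
Let $y=-r$, so that $1-L\le y_i\le0$. There are three cases.

*Case $n\ge1$.* A column with $J_l\ge\max(n,1)$ has $p\ge0$ and $m_l\ge1$. Its functions have no finite pole except $0$, so the column vanishes. Every term has such a column, and $V_n(-r)=0$.

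*Case $n<0$.* A column with $J_l\le n-k+1$ has $p\le0$ and $m_l\le-1$. Its functions are regular at $0$. At infinity they are $O(x^{(L-1)m_l-y_i-2})=O(x^{-2})$. Again the column vanishes, and $V_n(-r)=0$.

*Case $n=0$.* As in the first case, a nonzero term has all $J_l\le0$, which forces all $m_l=0$. If $r_k>0$, the functions in the last row have no finite pole except $0$, so the determinant vanishes. If $r=0$, there is no residue at infinity, and the matrix is triangular with unit diagonal.

By induction on $S$, we conclude that $G_n(S,r)=V_n(S-r)$.

Finally, take $r=0$ and $S=T+L-1$. The exponent of $1+x$ in (4.6) is then $L(m_l-1)-T$. The column with the largest $J_l$ has $p\ge0$, so it vanishes unless $m_l<1+T/L$. This column also has the largest $m_l=\lceil J_l/k\rceil$. We may therefore impose $m_l<1+T/L$ in every column.

Under this restriction the functions are $O(x^{(L-1)(m_l-1)-T-2})=O(x^{-2})$ at infinity, so only the residue at $0$ remains. For $n\ge0$ that residue vanishes when $m_l<0$. With (4.2), this proves (4.1). ∎

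## 5. Analysis for Long Regions

### 5.1. The roots

In this subsection $\Phi(x)$ is either $(1+\eta x)^k(1+x)^L$ with $L\ge2$, or $(1+\eta x)^ke^x$. In both cases put $H=\Phi/x^{k+1}$ and
$$
d(x)=-\frac{xH'(x)}{H(x)}=k+1-\frac{x\Phi'(x)}{\Phi(x)}.
$$
For $c>0$, list the zeros of $f(x)=c\Phi(x)-x^{k+1}$ by increasing modulus, with multiplicity. There are at least $k+2$ of them. In the second case there are infinitely many, by Hadamard's factorization theorem.

**Lemma 2.** *For every $c>0$, the $k$th zero has strictly smaller modulus than the next.*

*Proof.* The function $d$ has negative imaginary part in the upper half plane. It has negative derivative on the real axis away from its poles. A multiple zero of $f$ is a zero of $d$. So nonreal zeros of $f$ are simple, and real zeros are at most double.

Also, $|\Phi(Re^{i\phi})|$ is strictly decreasing in $\phi\in[0,\pi]$. A circle $|x|=R$ therefore carries at most one conjugate pair or one real zero.

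Suppose that the two moduli are both $R$. Then the circle carries a conjugate pair or a double zero, and exactly $k-1$ zeros lie inside it.

If $R$ is not a zero, then $c\Phi(R)>R^{k+1}$. If it is a double zero, then $cH$ has a strict local minimum there, equal to $1$. In either case $f>0$ just to the left of $R$.

If $-R$ is not a zero, then $c|\Phi(-R)|<R^{k+1}$. If it is a double zero, then $cH$ has a strict local maximum there, equal to $1$. In either case $f$ has sign $(-1)^k$ just to the right of $-R$.

The number of zeros in $(-R,R)$ is thus congruent to $k$ modulo 2. Nonreal zeros come in pairs, so the same holds for the open disc. This is a contradiction. ∎

Call the first $k$ zeros $x_1,\dots,x_k$, and put $\beta_j=\beta(x_j)$ and $d_j=d(x_j)$. A circle separates these zeros from the rest. Their power sums are therefore contour integrals, and their symmetric analytic functions are analytic in $c>0$. Define
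$$
\alpha(c)=c\prod_{j=1}^k(-\beta_j),\qquad B(c)=\frac{\prod_{i\ne j}(1-\beta_i/\beta_j)}{\prod_jd_j}.
$$
Both functions are real, analytic and nowhere zero. This is clear for $\alpha$. For $B$, write $-f(x)=F(x)\prod_j(x-x_j)$. Differentiating at $x_j$ gives $x_j^kd_j=F(x_j)\prod_{i\ne j}(x_j-x_i)$, so
$$
B=\prod_j\frac{x_j}{(1+\eta x_j)^{k-1}F(x_j)}.
$$
By Lemma 2, $F(x_j)\ne0$. This expression also defines $B$ when roots coincide.

At simple roots $dx_j/d\log c=x_j/d_j$, and hence
$$
\frac{d\log\alpha}{d\log c}=1-\sum_{j=1}^k\frac1{(1+\eta x_j)d_j}. \tag{5.1}
$$

For small $c$ there are $k+1$ zeros near the origin. Let $x(t)=t+O(t^2)$ be the local inverse of $t=x\Phi(x)^{-1/(k+1)}$, and let $\omega=e^{2\pi i/(k+1)}$. When $c=t^{k+1}$, these zeros are $x_j=x(\omega^jt)$ for $0\le j\le k$.

If $t>0$, then $x_0$ is positive, and it has the largest modulus among them because $|\Phi(x)|<\Phi(|x|)$ off the positive axis. So the notation is consistent. In the variable $t$, the function $B$ is analytic at $0$, and $\alpha=t+O(t^2)$.

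We shall use the following form of Lagrange's formula. If $g$ is meromorphic at $0$ and $c\ne0$ is small, then
$$
\sum_{m\in\mathbb Z}c^m\operatorname{Res}_0\frac{gH^m}{x}=\sum_{j=0}^k\frac{g(x_j)}{d(x_j)}. \tag{5.2}
$$
To prove it, choose $m_0$ so that $gH^m/x$ is regular at $0$ for $m<m_0$. Summing the geometric series on a fixed small circle shows that the left side is the sum of the residues of $g(cH)^{m_0}/\{x(1-cH)\}$ inside it. This function is regular at $0$, and its residue at $x_j$ is $g(x_j)/d(x_j)$.

### 5.2. The leading eigenvalue and its weight

Return to the lattice model, with $L\ge2$. Every state communicates with $0$, and $K(0,0)=1$. By the Perron–Frobenius theorem, $K$ has a simple dominant eigenvalue $\lambda(a)\ge1$, and
$$
\pi(a)=\lim_{S\to\infty}\lambda^{-S}K^S(0,0)
$$
exists and is positive. Both $\lambda$ and $\pi$ are analytic in $a>0$.

**Proposition 2.** *For every $c>0$ we have $\alpha(c)>0$, and at $a=\alpha(c)$,*
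$$
\lambda=\prod_{j=1}^k(1+x_j)^{-1},\qquad \pi\,\frac{d\log\alpha}{d\log c}=\lambda B. \tag{5.3}
$$
*Moreover, $B>0$ and $\alpha$ is strictly increasing.*

*Proof.* At $a=0$ the matrix $K^L$ is a projection of rank one. So $\lambda$ and its spectral projection $\Pi$ extend analytically to $a=0$, with $\lambda(0)=1$ and $\{K(I-\Pi)\}^L=O(a)$. It follows that, for fixed $n\ge0$ and all large $S$,
$$
G_n(S,0)=[a^n]\,\pi\lambda^S. \tag{5.4}
$$

For large $S$ the upper limit on $m$ in (4.1) has no effect. By (5.2) the entries of the matrix can then be replaced by
$$
\sum_{j=0}^k\beta_j^{\,i-l-n}(1+x_j)^{-S-1}/d_j .
$$
Apply the Cauchy–Binet formula. There is one term for each omitted root, and the product of the two Vandermonde determinants in that term is $\prod_{i\neq j}(1-\beta_i/\beta_j)$.

Put $\mu=\prod_{j=1}^k(1+x_j)^{-1}$. After multiplication by $(-1)^{kn}c^{-n}$, the term omitting $x_0$ is $\alpha^{-n}B\mu^{S+1}$. The other terms are obtained by replacing $t$ with $\omega^jt$. Taking constant terms, and then changing variable from $t$ to $a=\alpha$ in the residue, we get
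$$
G_n(S,0)=(k+1)\,[t^0]\,\alpha^{-n}B\mu^{S+1}
=[a^n]\,B\mu^{S+1}\frac{d\log c}{d\log\alpha}. \tag{5.5}
$$

Since $\lambda=\mu=1$ at $a=0$, the right sides of (5.4) and (5.5) are polynomials in $S$. They agree for large $S$, hence for all $S$. Taking $S=0$ and $S=1$ proves (5.3) for small $c$.

The function $\alpha$ is positive for small $c$ and never vanishes, so it is always positive. Both sides of each equation in (5.3) are therefore analytic on $(0,\infty)$, and the equations hold throughout. As $B$ never vanishes, neither does $\alpha'$. Both are positive for small $c$, hence everywhere. ∎

We also need a rate of convergence. Let $\psi>0$ be the right eigenvector of $K$. Any continuation admissible from $r$ is admissible from $0$, so $\psi(r)\le\psi(0)$.

The Markov chain with transition probabilities $K(r,r')\psi(r')/\{\lambda\psi(r)\}$ has stationary probability $\pi$ at $0$. From any state it is at $0$ after $L$ steps with probability at least $\lambda^{-L}$, as one sees by considering $L$ empty sites. Doeblin's coupling now gives
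$$
\lambda^{-L}\le\pi\le1,\qquad
\big|\lambda^{-S}K^S(0,0)-\pi\big|\le(1-\lambda^{-L})^{\lfloor S/L\rfloor}. \tag{5.6}
$$

## 6. Analysis of the Examples

### 6.1. Geometric marks

Consider the lattice model on $\lfloor LT\rfloor$ sites, with parameters $\eta_L=L\eta$ and $a_L$, where $La_L\to a$. Then $a_L\eta_L\to\theta$, and $v=\sum_jv_j=1+\rho/L+o(1/L)$.

Give the sites independent counts with probabilities $v_j/v$, and place them at spacing $1/L$. The occupied sites and their counts converge in distribution to the marked process of Section 2.1. Almost surely no two clusters of that process are exactly one unit apart. Hence
$$
v^{-\lfloor LT\rfloor}Z_n(\lfloor LT\rfloor)\to\mathbb P\{M_T\le k,\ N(T)=n\}. \tag{6.1}
$$

*Proof of Theorem 1.* With $p=km-n+i-l$, the residue in (4.1) is
$$
(-1)^{p+m}[z^{p+m}](1-L\eta z)^p(1-z)^{L(m-1)-\lfloor LT\rfloor}
=(-L)^{p+m}\{g_T(p,m)+o(1)\}.
$$
In each product contributing to the coefficient of $c^n$, the numbers $p+m$ sum to $n$. For large $L$ the range of summation is $0\le m<T+1$. So $Z_n(\lfloor LT\rfloor)\to a^nW_n(T)$, and (6.1) completes the proof. ∎

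*Proof of Corollary 1.* A configuration of $\ell$ ordered clusters containing $n$ reads has density $e^{-\rho T}a^n\eta^{n-\ell}$. Thus $[\eta^{n-\ell}]W_n(T)$ is the volume of such configurations with $M_T\le k$. The volume of all of them is $\binom{n-1}{\ell-1}T^\ell/\ell!$. ∎

*Proof of Theorem 2.* Fix $c>0$. Use the value $cL^{-k-1}$ in the lattice model with parameter $\eta_L$, and let $a_L$ be the resulting value of $\alpha$. After multiplication by $L$, the lattice roots solve
$$
x^{k+1}=c(1+\eta x)^k(1+x/L)^L .
$$
By Hurwitz's theorem and Lemma 2, the first $k$ of these converge to the first $k$ roots of (3.2). Their symmetric functions converge uniformly in a complex neighborhood of $c$. Consequently
$$
La_L\to\alpha(c),\qquad B_L\to B,\qquad \lambda_L^L\to e^{\sigma},
$$
and the derivatives in $c$ converge as well.

By (5.3) and (5.6), $d\log\alpha/d\log c\ge B>0$ in the limit. So $\alpha$ is strictly increasing, and $\alpha(0+)=0$. Equation (3.2) gives $\alpha^k=\prod_j|x_je^{-x_j}|$. As $c\to\infty$, each $x_j$ tends to $-1/\eta$ by Hurwitz's theorem, so $\alpha\to e^{1/\eta}/\eta$. Since $a=\theta/\eta<1/\eta$, there is exactly one $c$ with $\alpha(c)=a$.

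At this $c$, (5.1) and (5.3) give $\pi_L\to\kappa$, and (5.6) gives $\kappa\ge e^{-\sigma}$. Letting $L\to\infty$ in (4.2), (5.6) and (6.1) proves (3.4). Also $e^{\rho T}Q(T)\ge1+aT$ is unbounded, which forces $\sigma>0$. In particular, $-T^{-1}\log Q(T)\to\Lambda$.

The remaining argument is standard; compare Janson (1984) and Li and Shao (2004). For $T,T'\ge1$,
$$
Q(T+T')\le Q(T)Q(T')\le Q(T+T'-1).
$$
The first inequality follows from independence. The second follows from Harris's inequality, which says that decreasing events of a Poisson process are positively correlated (Last and Penrose, 2017, Theorem 20.4). It applies because every window in $[0,T+T'-1]$ lies in $[0,T]$ or in $[T-1,T+T'-1]$. Iterating each inequality and taking logarithms gives (3.3). ∎

*Proof of Theorem 3.* Fix $\eta$. Apply (5.2) with $g(x)=x$ and with $g(x)=1/(1+\eta x)$. Use $dx_j/d\log c=x_j/d_j$ and (5.1), and integrate from $c=0$, where $\alpha/x_0\to1$. With $\xi=x_0$ and $c=1/H(\xi)$, we obtain for small $\xi$
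$$
\sigma=\xi-\sum_{n\ge1}\frac{c^n}n\operatorname{Res}_0H^n,\qquad
\log\alpha=\log\frac{\xi}{1+\eta\xi}-\sum_{n\ge1}\frac{c^n}n\operatorname{Res}_0\frac{H^n}{x(1+\eta x)}. \tag{6.2}
$$

Put $q=1/(1+\eta\xi)$. Then $\{\Phi(\xi s)/\Phi(\xi)\}^n$ is the generating function of $U_n+nk-Y_{nk}$. Removing one factor $1+\eta x$ replaces $nk$ by $nk-1$. Hence
$$
c^n\operatorname{Res}_0H^n=\xi\,\mathbb P(U_n-Y_{nk}=n-1),
$$
$$
c^n\operatorname{Res}_0\frac{H^n}{x(1+\eta x)}=q\,\mathbb P(U_n-Y_{nk-1}=n+1).
$$

The condition $\xi<1+kq$ says that $d(\xi)>0$. It defines an interval $(0,\xi^*)$ on which $c$ increases with $\xi$. The displayed terms are bounded in $n$ for each such $\xi$, so both power series converge for $c<1/H(\xi^*)$. By analyticity, (6.2) holds on the whole interval. Substituting $a=\alpha$ and $\theta=a\eta$ gives the theorem. ∎

### 6.2. Exponential marks

*Proof of Corollary 2.* In Theorem 3 put $q=y/k$, and let $k\to\infty$. Since $\xi<1+y$, there is an $s>1$ such that
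$$
\epsilon=s^{-1}\exp\{\xi(s-1)+y(s^{-1}-1)\}<1.
$$
Markov's inequality bounds the $n$th term of each series by a constant times $\epsilon^n$, uniformly in $k$. Hence $A_\pm\to\bar A_\pm$.

By (3.5), $k(1-\theta)\to h$, and the rate tends to $\xi y/h=\rho$. The geometric marks, multiplied by $h/k$, therefore converge to exponential marks of mean one. Almost surely no sum of the limiting marks equals $h$, so $Q(T)$ converges to $\mathbb P(M_T\le h)$. Thus (3.3) passes to the limit with $\Lambda=\rho-\xi+\xi\bar A_-$. This is the stated value, because $\xi=\rho(1+\bar A_+)$.

For existence, move along the curve $\xi y=\rho h$, starting from $\xi=y=\sqrt{\rho h}$. Every atom of a Poisson law with mean $\mu$ is at most $(2e\mu)^{-1/2}$ (Barbour, Holst and Janson, 1992, Proposition A.2.7). So at the starting point
$$
y(1+\bar A_+)\le y+\zeta(3/2)\sqrt{y/(2e)}\le\sqrt{\rho h}+1.2\sqrt h\le h .
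$$
The left side is continuous along the curve and tends to infinity with $y$. It therefore equals $h$ at some point with $\xi\le y$. ∎

### 6.3. Markov trials

Let all the transition probabilities $p_{ij}$ be positive, and let $1\le k<w\le\nu$. Write $M$ for the largest number of ones in $w$ consecutive trials. Use the lattice model with
$$
L=w-k,\qquad a=\frac{p_{01}p_{10}}{p_{00}},\qquad \eta=\frac{p_{00}p_{11}}{p_{01}p_{10}}.
$$
Thus $\eta$ is the odds ratio of the chain. Put $u=\mathbb P(X_1=1)/p_{01}$ and $u'=1/p_{10}$. Let $P_n(T)=p_{00}^TZ_n(T)$, which is given explicitly by (4.1).

**Theorem 4.** *(i) For $0\le n<\nu$ and $T=\nu-n+1$,*
$$
\begin{aligned}
\mathbb P\Big(M\le k,\ \sum_iX_i=n\Big)={}&uu'P_n(T)+\{u(1-p_{00}u')+(1-u)u'\}P_n(T-1)\\
&+(1-u)(1-p_{00}u')P_n(T-2).
\end{aligned}
$$

*(ii) Suppose that $k\le w-2$ and $p_{11}(1-1/\eta)_+^w<p_{00}$. The latter condition holds if $p_{11}\le p_{00}$ or if $wp_{10}\ge1$. Let $x_1,\dots,x_k$ be the $k$ roots of smallest modulus of*
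$$
x^{k+1}=c(1+\eta x)^k(1+x)^{w-k}.
$$
*There is a unique $c>0$ such that*
$$
c\prod_{j=1}^k\frac{-(1+\eta x_j)}{x_j(1+x_j)}=\frac{p_{01}p_{10}}{p_{00}^2},
$$
*and for this $c$,*
$$
\lim_{\nu\to\infty}\mathbb P(M\le k)^{1/\nu}=p_{00}\prod_{j=1}^k(1+x_j)^{-1}.
$$

*Proof.* Write the sequence as $1^{j_1}0\,1^{j_2}0\cdots0\,1^{j_T}$. We have $M\le k$ exactly when any $k+1$ successive ones enclose at least $L$ zeros. This says that $(j_1,\dots,j_T)$ is admissible.

After a zero, the block $1^j0$ has probability $b_j=p_{00}v_j$. The first block has probability $ub_j+(1-u)1\{j=0\}$. The last block, which has no closing zero, has probability $u'b_j+(1-p_{00}u')1\{j=0\}$. Removing an empty end block does not affect admissibility. Multiplying out proves (i).

For (ii), the limit exists because the transfer matrix on admissible words of length $w$ is primitive. The weights of the two end blocks are at most constant multiples of $b_j$, and a fixed beginning or ending changes the total weight only by a constant factor. So the limit is $1/s$, where $s$ is the radius of convergence of
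$$
\sum_{n,T}s^{n+T}P_n(T).
$$
By (4.2), $s$ is determined by $p_{00}s\lambda(as)=1$. If $as=\alpha(c)$, then by Proposition 2 this is the stated equation $\alpha\lambda=a/p_{00}$, and $1/s=p_{00}\lambda$.

It remains to show that this equation has exactly one solution. The product $\alpha\lambda$ increases strictly from $0$. Also $\alpha^k=\prod_j|x_j|\,|1+x_j|^{-L}$. As $c\to\infty$, the $x_j$ tend to the $k$ smallest zeros of $\Phi$. Hence $\alpha\lambda\to\infty$ if $\eta\le1$, and $\alpha\lambda\to\eta^{-1}(1-1/\eta)^{-w}$ if $\eta>1$. Since $a/p_{00}=p_{11}/(\eta p_{00})$, a solution exists under the stated condition.

That condition is immediate when $p_{11}\le p_{00}$. If $wp_{10}\ge1$, it follows from $(1-1/\eta)_+^w\le e^{-w/\eta}\le e^{-p_{01}/p_{00}}\le p_{00}$. ∎

*Remark 2.* Interchanging the two states gives the corresponding results for the smallest number of ones in a window.

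## 7. Summary and Discussion

For a scan of fixed width with geometric marks, we have obtained the null distribution at every rate, dispersion, threshold and length. For short regions, Corollary 1 provides an exact test with no nuisance parameters. For long regions, one scalar equation determines $\Lambda$, and $1-e^{-\Lambda T}$ is conservative by at most the contribution of one window. Exponential marks and Markov trials follow from the same lattice identity, under the conditions of Corollary 2 and Theorem 4.

The geometric law enters through (4.5), where the triangular transformation produces exactly the factor $\eta^{j-1}$ required for a cluster of $j$ reads. The argument therefore does not cover the logarithmic marks of the negative binomial process, or the normal mixture scores that Zhang et al. (2014) use for insert lengths. It also does not cover maximization over the window width. Approximations are still needed in those cases, and the models solved here allow them to be checked at genome scale without simulation.
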